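\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N_0}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\m}{\mathbf m}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\Sine}{\mathrm{Sine}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bfseries\sffamily Comparison Inequalities for Circular Beta-Ensembles:\\ Rigidity Increases with Beta}
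\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an inequality comparing circular $\beta$-ensembles at any two values of $\beta$. Lift a configuration of $M \geq 2$ points on the circle to an increasing sequence $\x$ on the line, and call a function $F$ of the configuration submodular if $F(\x \vee \y) + F(\x \wedge \y) \leq F(\x) + F(\y)$. We show that the mean of every integrable submodular $F$ is a non-increasing function of $\beta \in [0,\infty)$. In particular, the number of points in an arc and the distance from a point to its $k$th neighbor decrease in the convex order. The number variance and gap probability of a proper arc, and the mean discrepancy, strictly decrease. For functions of the occupation numbers of consecutive arcs the result is sharp: the mean is non-increasing in $\beta$, for all $M$ and all such arcs, if and only if the function is multimodular in the sense of Hajek. It follows that the pair correlation function alone bounds the total variation distance between the joint laws of these occupation numbers at two values of $\beta$. Under growth conditions, the inequalities for occupation numbers and spacings pass to the $\Sine_\beta$ process. The proof shows that a smooth submodular statistic, averaged over a single phase, is subharmonic in each Verblunsky coefficient inside the disk.
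\end{abstract}

{\bf MSC2020:} 60B20, 60E15, 60G55, 82B05, 42C05

\section{Introduction}

A $\beta$-ensemble describes $M$ identical charges which repel each other logarithmically and are in equilibrium at inverse temperature $\beta \geq 0$. In the {\em circular} ensembles of Dyson \cite{Dyson} the charges lie on the unit circle $\T$, there is no external field, and the joint density is proportional to
\begin{equation}\label{eq:cbe}
\prod_{j<k}^M |z_k - z_j|^\beta .
\end{equation}
At $\beta = 0$ the points are independent. As $\beta \to \infty$ they freeze into a regular polygon. In between, $\beta$ is commonly used as a measure of the rigidity of a spectrum.

A few members of this family can be computed exactly. The correlations are determinantal for $\beta = 2$ and Pfaffian for $\beta = 1, 4$, and for even $\beta$ they are given by Jack polynomials \cite{Forrester}. For $\beta$ an even square, Sinclair and Wells \cite{SW} express them as hyperpfaffians, and compute the pair correlation at $\beta = 4, 16, 36$ for small $M$. They argue on physical grounds that its peaks should sharpen as $\beta$ grows. They also suggest that level statistics at other $\beta$ might be interpolated from the computable values. Both ideas call for an inequality relating different values of $\beta$.

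For general $\beta$ one has the matrix model of Killip and Nenciu \cite{KN}, and a limit as $M \to \infty$ \cite{KS}. This limit is the $\Sine_\beta$ process \cite{VV09, Nakano, VV17}, whose correlation functions have recently been given probabilistic representations \cite{QV, AN}. Many asymptotic results support the view that rigidity increases with $\beta$. They concern fluctuations in long arcs \cite{Killip}, large gaps \cite{VV10}, overcrowding \cite{HV} and the Poisson limit \cite{AD}. None of them compares two temperatures at a fixed $M$ and a fixed length. Moreover, the most obvious comparisons are false. One pair correlation function never lies below another, and the variance of a linear statistic need not be monotone in $\beta$ (see the appendix).

Here we prove a comparison which holds for every $M$ and every pair of temperatures. Given two configurations with their points labelled in order, form two new ones by taking the smaller and the larger position for each label. A statistic is {\em submodular} if this sorting never increases the sum of its two values. Our main theorem states that cooling never increases the mean of an integrable submodular statistic. This covers the number variance, gap probabilities, convex functions of a spacing, convex pair energies and the discrepancy. Among functions of the occupation numbers of consecutive arcs, we show that no others are non-increasing for all choices of arcs and of $M$.

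The inequality is modelled on the Gaussian comparison theorems of Slepian \cite{Slepian} and of Sudakov and Fernique, in the form of the supermodular order \cite{MS}. The class of test functions goes back to Hajek \cite{Hajek}, who proved that evenly spaced sequences minimize the mean of a multimodular function. In our setting this corresponds to comparison with $\beta = \infty$. Toward the other extreme, Johnston \cite{Johnston} uses log-concavity to bound a single normalized gap by an exponential variable in the convex order. For one interval of $\Sine_\beta$, the diffusion of \cite{VV09} together with the comparison theorem of \cite{HajekDiff} suggests another route to our inequality, though we have not seen this recorded. Our proof uses the Killip--Nenciu model and the Pr\"ufer phase, as in \cite{KS}. The new ingredient is a wave equation, satisfied by each eigenvalue as a function of one Verblunsky coefficient and one phase.

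Section~\ref{sec:beta} fixes notation and previews what the results say about pair correlation. Section~\ref{sec:tools} reviews submodular functions and Verblunsky coefficients. Section~\ref{sec:results} states the results, along with some questions they leave open, and Section~\ref{sec:proofs} gives the proofs. The appendix records explicit examples.

\section{$\beta$-Ensembles}\label{sec:beta}

\subsection{Labelled Configurations}

Throughout, $M \geq 2$. We identify $\T$ with $\R/M\Z$ by $z = e^{2\pi i x/M}$, so that the mean spacing is one. Let
\[
\X = \{ \x \in \R^M : x_1 < x_2 < \cdots < x_M < x_1 + M \},
\]
and extend each $\x \in \X$ to an increasing sequence indexed by $\Z$ using $x_{j+M} = x_j + M$. The {\em relabelling} $S : \X \to \X$ is given by $(S\x)_j = x_{j+1}$. Two elements of $\X$ determine the same subset of $\T$ exactly when they differ by a power of $S$. A {\em statistic} is a Borel function $F : \X \to \R$ with $F \circ S = F$, that is, a function of the unlabelled configuration.

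The {\em height function} of $\x$ is
\[
h_\x(\theta) = \max\{ j \in \Z : x_j \leq \theta \}.
\]
The occupation number of an arc $I = (\theta, \theta']$ of length at most $M$ is $N_I = h_\x(\theta') - h_\x(\theta)$. By {\em consecutive arcs} we mean arcs $I_\ell = (\theta_{\ell-1}, \theta_\ell]$, $1 \leq \ell \leq n$, with $\theta_0 < \theta_1 < \cdots < \theta_n \leq \theta_0 + M$.

\subsection{Circular $\beta$-Ensembles}\label{subsec:cbe}

Every $\x \in \X$ can be written uniquely as
\begin{equation}\label{eq:txi}
x_j = j + t + \xi_j, \qquad \xi_{j+M} = \xi_j, \qquad \xi_1 + \cdots + \xi_M = 0 .
\end{equation}
Relabelling adds one to $t$ and shifts $\xi$ cyclically. Hence $\D = \{ \x \in \X : 0 \leq t < 1\}$ is a bounded fundamental domain for $S$. The ensemble \eqref{eq:cbe} is the probability measure $\PP_\beta$ on $\D$ with density proportional to $e^{-\beta H}$, where
\[
H(\x) = -\sum_{j<k}^M \log |z_k - z_j|, \qquad z_j = e^{2\pi i x_j/M}.
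\]
We write $\E_\beta$ for its expectation. A statistic is {\em integrable} if it is Lebesgue integrable on $\D$. Since $e^{-\beta H}$ is bounded, it is then integrable under every $\PP_\beta$.

Under $\PP_\beta$ the offset $t$ is uniform and independent of $\xi$, and the law of $\xi$ is invariant under cyclic shifts. In particular $\E_\beta \xi_j = 0$, and in computing the mean of a statistic we may take $t$ uniform on any interval of length one.

The energy $H$ is a strictly convex, cyclically invariant function of $\xi$, so its only minimum is at $\xi = 0$. By Laplace's method, for each $\delta > 0$ the probability $\PP_\beta(\max_j |\xi_j| \geq \delta)$ is exponentially small as $\beta \to \infty$. We let $\PP_\infty$ be the law with $\xi = 0$ and $t$ uniform. Then $\E_\beta F \to \E_\infty F$ whenever $F$ is bounded and continuous, or is a function of finitely many occupation numbers of arcs.

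The partition function is $\E_0 e^{-\beta H} = \Gamma(1 + \beta M/2)/\Gamma(1+\beta/2)^M$ \cite{Dyson, Gunson}. With $\psi = \Gamma'/\Gamma$, the mean energy is therefore
\begin{equation}\label{eq:energy}
\mathcal E(\beta) := \E_\beta H = \frac M2 \left\{ \psi\Big(1 + \frac{\beta}{2}\Big) - \psi\Big(1 + \frac{\beta M}{2}\Big) \right\}.
\end{equation}

\subsection{Pair Correlation and Spacings}

We pause to describe the results for the two point function. Let $R_2(s)$ be the pair correlation at separation $s \in (0,M)$. (The angle used in \cite{SW} is $\pi s/M$.) For $1 \leq k < M$, the $k$th spacing $s_k = x_{j+k} - x_j$ has mean $k$ and a density $f_k$ which does not depend on $j$. Sorting pairs of points by the number of points between them gives
\[
R_2(s) = f_1(s) + f_2(s) + \cdots + f_{M-1}(s).
\]
The {\em number variance} of an arc of length $s$ is
\begin{equation}\label{eq:V}
V_\beta(s) := \Var_\beta N_{(0,s]} = s - s^2 + 2\int_0^s (s-y) R_2(y) \, dy .
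\end{equation}

Recall that $X$ is smaller than $Y$ in the {\em convex order} if $\E \varphi(X) \leq \E \varphi(Y)$ for all convex $\varphi$. We will show that each $s_k$ decreases in this order as $\beta$ increases. Thus each of the $M-1$ summands of $R_2$ contracts about its fixed mean, which gives a precise form to the sharpening described in \cite{SW}. We will also show that $V_\beta(s)$ strictly decreases. So although the difference of two pair correlation functions changes sign, its second antiderivative does not.

\section{Submodularity and Verblunsky Coefficients}\label{sec:tools}

\subsection{Submodular Functions}

We write $\x \vee \y$ and $\x \wedge \y$ for the coordinatewise maximum and minimum. A real function $F$ on a set closed under these operations is {\em submodular} if
\[
F(\x \vee \y) + F(\x \wedge \y) \leq F(\x) + F(\y)
\]
for all $\x, \y$. We need this notion on $\X$, and on
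\[
\K = \{ \m = (m_0, \ldots, m_n) \in \Z^{n+1} : m_0 \leq m_1 \leq \cdots \leq m_n \}.
\]
Both sets are closed under $\vee$ and $\wedge$. Let $\e_0, \ldots, \e_n$ be the unit vectors, and let $\Delta_p F(\m) = F(\m + \e_p) - F(\m)$.

\begin{lemma}\label{lemma:basic}
\begin{enumerate}
\item If $\varphi$ is convex, then $\x \mapsto \varphi(x_k - x_j)$ is submodular.
\item A $C^2$ function $F$ on $\X$ is submodular if and only if $\partial_j \partial_k F \leq 0$ for all $j \neq k$.
\item A function $F$ on $\K$ is submodular if and only if $\Delta_p \Delta_q F(\m) \leq 0$ whenever $p < q$ and $\m$, $\m + \e_p$, $\m + \e_q$ lie in $\K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), the values of $x_k - x_j$ at $\x \vee \y$ and $\x \wedge \y$ lie between its values at $\x$ and $\y$, and have the same sum.

The conditions in (2) and (3) are clearly necessary. For sufficiency in (2), the parallelogram with vertices $\x \wedge \y$, $\x$, $\y$, $\x \vee \y$ lies in the convex set $\X$. Its edge vectors $(\x - \y)_+$ and $(\y - \x)_+$ are non-negative and have disjoint supports. So the mixed derivative of $F$ along them is non-positive, and we integrate it over the parallelogram.

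For (3), if $\m \leq \m'$ are distinct points of $\K$, then adding one to the last coordinate in which $\m$ differs from $\m'$ keeps $\m$ in $\K$. Thus for arbitrary $\m, \m' \in \K$ there are increasing chains of unit steps in $\K$ from $\m \wedge \m'$ to $\m$ and to $\m'$. The two chains move disjoint sets of coordinates. The joins of their elements form a grid of unit squares in $\K$, and we sum the inequality over this grid.
\end{proof}

\subsection{Multimodular Functions}

Given $G : \N^n \to \R$, define $\widehat G$ on $\K$ by
\[
\widehat G(\m) = G(m_1 - m_0, m_2 - m_1, \ldots, m_n - m_{n-1}).
\]
We say $G$ is {\em multimodular} if $\widehat G$ is submodular. By Lemma~\ref{lemma:basic}(3) this is Hajek's condition \cite{Hajek}, restricted to non-negative arguments; see \cite{Murota} for its place in discrete convex analysis. We use the same word for $G$ on $[0,\infty)^n$, with $\K$ replaced by the set of non-decreasing real vectors. For example, a convex function of a sum of adjacent arguments is multimodular.

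\subsection{Verblunsky Coefficients}\label{subsec:verb}

Let $\alpha_0, \ldots, \alpha_{M-2}$ lie in the open unit disk and let $|\alpha_{M-1}| = 1$. The Szeg\H{o} recursion
\begin{equation}\label{eq:szego}
\Phi_0 = \Phi_0^* = 1, \qquad \Phi_{k+1} = z\Phi_k - \overline{\alpha}_k \Phi_k^*, \qquad \Phi_{k+1}^* = \Phi_k^* - \alpha_k z \Phi_k
\end{equation}
produces a polynomial $\Phi_M$ with $M$ distinct zeros on $\T$. For $k < M$ the polynomial $\Phi_k^*$ has no zeros in the closed disk \cite{Simon}.

Given $\mathbf r = (r_0, \ldots, r_{M-2}) \in [0,1)^{M-1}$, let $\mathbb Q_{\mathbf r}$ be the law of the zeros of $\Phi_M$ when $|\alpha_k| = r_k$ and the arguments of $\alpha_0, \ldots, \alpha_{M-1}$ are independent and uniform. For $\lambda \in \T$, replacing each $\alpha_k$ by $\lambda^{-k-1}\alpha_k$ multiplies the zeros by $\lambda$. Hence $\mathbb Q_{\mathbf r}$ is rotation invariant.

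\begin{thm}[Killip and Nenciu {\cite{KN}}]\label{thm:KN}
Let $0 < \beta < \infty$. Suppose $\alpha_0, \ldots, \alpha_{M-1}$ are independent and rotation invariant, with $|\alpha_{M-1}| = 1$ and
\[
\PP(|\alpha_k|^2 > y) = (1-y)^{\beta(M-k-1)/2}, \qquad 0 \leq y < 1, \quad 0 \leq k \leq M-2 .
\]
Then the zeros of $\Phi_M$ are distributed according to \eqref{eq:cbe}.
\end{thm}

\section{Results}\label{sec:results}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $M \geq 2$ and let $F$ be an integrable submodular statistic. Then
\[
\E_{\beta'} F \leq \E_\beta F \qquad \text{whenever} \qquad 0 \leq \beta < \beta' < \infty .
\]
The inequality is strict unless $\E_\beta F$ is the same for all $\beta$.
\end{thm}

This comes from a statement in which $\beta$ does not appear: enlarging any one of $|\alpha_0|, \ldots, |\alpha_{M-2}|$ makes the spectrum less rigid.

\begin{thm}\label{thm:radii}
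If $F$ is a bounded, continuous, submodular statistic, then its mean under $\mathbb Q_{\mathbf r}$ is a non-decreasing function of each of $r_0, \ldots, r_{M-2}$.
\end{thm}

Killip and Stoiciu \cite{KS} showed that independent rotation invariant coefficients lead, according to their rate of decay, to Poisson, $\beta$-ensemble or clock statistics in the limit. Theorem~\ref{thm:radii} shows that the passage between these regimes is monotone for each finite $M$.

\subsection{Occupation Numbers}

For occupation numbers we can say exactly which functions are monotone.

\begin{thm}\label{thm:counts}
The following are equivalent for a function $G : \N^n \to \R$.
\begin{enumerate}
\item $G$ is multimodular.
\item For every $M \geq 2$ and all consecutive arcs $I_1, \ldots, I_n$, the mean $\E_\beta\, G(N_{I_1}, \ldots, N_{I_n})$ is a non-increasing function of $\beta$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:arc}
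Let $I$ be an arc of length $s \in (0,M)$. As $\beta$ increases, $N_I$ decreases in the convex order. The number variance $V_\beta(s)$ and the gap probability $\PP_\beta(N_I = 0)$ are strictly decreasing.
\end{cor}

For instance, when $2 \leq \beta \leq 4$ the gap probability lies between the determinant and the Pfaffian which give its values at the endpoints. The arc cannot be replaced by a union of two arcs. Indeed $G = (k_1 + k_3)^2$ has $\Delta_1 \Delta_3 \widehat G = 2$, so by Theorem~\ref{thm:counts} the variance of $N_{I_1 \cup I_3}$ fails to be non-increasing for some $M$ and some arcs.

\subsection{Spacings and Discrepancy}

\begin{cor}\label{cor:spacings}
Let $G$ be continuous and multimodular on $[0,\infty)^n$. Then
\[
\E_\beta\, G(x_1 - x_0, \ldots, x_n - x_{n-1})
\]
is non-increasing in $\beta$. In particular each spacing $s_k$ decreases in the convex order, and $\int_0^M \varphi(s) R_2(s) \, ds$ is non-increasing for every convex $\varphi : [0,M] \to \R$.
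\end{cor}

The last assertion says that cooling the log-gas lowers its mean energy for every convex pair potential at once. The next corollary concerns statistics which involve all of the points.

\begin{cor}\label{cor:global}
The mean of each of the following is strictly decreasing in $\beta$.
\begin{enumerate}
\item $D^\kappa$ for $\kappa \geq 1$, where $D = \sup_I \big| N_I - |I| \big|$ is the discrepancy over all arcs.
\item $\min_{\tau \in \R} \sum_{j=1}^M |x_j - j - \tau|^\kappa$ for $\kappa \geq 1$, the cost of moving the points to a regular polygon.
\item $\sup_\theta \sum_{j=1}^M \im \log (1 - z_j e^{-2\pi i \theta/M})$, the supremum of the argument of the characteristic polynomial away from its zeros (principal logarithms).
\end{enumerate}
\end{cor}

\subsection{Interpolation Between Values of $\beta$}

Theorem~\ref{thm:main} also controls statistics which are not submodular, since we may add a submodular function to them. This is a standard way of turning a stochastic order into a bound on a distance \cite{BV}. The next two results are analogs of the error bound in the Sudakov--Fernique inequality \cite{Chatterjee}.

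\begin{thm}\label{thm:tv}
Let $I_1, \ldots, I_n$ be consecutive arcs with endpoints $\theta_0 < \cdots < \theta_n$, and let $\mu_\beta$ be the law of $(N_{I_1}, \ldots, N_{I_n})$ under $\PP_\beta$. If $0 \leq \beta < \beta' \leq \infty$, then
\begin{equation}\label{eq:tv}
\sup_{A \subset \N^n} |\mu_\beta(A) - \mu_{\beta'}(A)| \leq \sum_{0 \leq p < q \leq n} \big\{ V_\beta(\theta_q - \theta_p) - V_{\beta'}(\theta_q - \theta_p) \big\}.
\end{equation}
\end{thm}

The left side of \eqref{eq:tv} depends on correlations of all orders, while by \eqref{eq:V} the right side depends only on $R_2$. Equality can occur (see the appendix).

This gives a rigorous form of the interpolation proposed in \cite{SW}. Suppose $\beta_1 \leq \beta \leq \beta_2$, where $R_2$ is known at $\beta_1$ and $\beta_2$; these might be consecutive even squares. Then $V_\beta$ lies between two known functions, and the distance from $\mu_\beta$ to either $\mu_{\beta_1}$ or $\mu_{\beta_2}$ is at most the right side of \eqref{eq:tv} evaluated at $\beta_1, \beta_2$.

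For smooth statistics the partition function already gives a bound.

\begin{prop}\label{prop:energy}
Let $F$ be an integrable $C^2$ statistic such that $|\partial_j \partial_k F| \leq K (2\pi/M)^2 |z_j - z_k|^{-2}$ for all $j \neq k$. If $0 \leq \beta < \beta' < \infty$, then
\[
|\E_\beta F - \E_{\beta'} F| \leq K \big\{ \mathcal E(\beta) - \mathcal E(\beta') \big\},
\]
where $\mathcal E$ is given by \eqref{eq:energy}. Equality holds for $F = KH$.
\end{prop}

\subsection{The $\Sine_\beta$ Process}

Fix $0 < \beta < \infty$. As $M \to \infty$ the point process $\{x_j : j \in \Z\}$ converges in distribution, in the vague topology, to the stationary process $\Sine_\beta$ \cite{KS, Nakano, VV17}. In our units it has intensity one.

\begin{thm}\label{thm:sine}
The following hold for the processes $\Sine_\beta$, $0 < \beta < \infty$.
\begin{enumerate}
\item Let $G$ be multimodular on $\N^n$ with at most exponential growth, and let $I_1, \ldots, I_n$ be consecutive bounded intervals. The mean of $G(N_{I_1}, \ldots, N_{I_n})$ is non-increasing in $\beta$. In particular this holds for the gap probability of an interval.
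\item Let $G$ be continuous and multimodular on $[0,\infty)^n$ with at most polynomial growth. Under the Palm measure, the mean of $G$ evaluated on $n$ consecutive gaps is non-increasing in $\beta$.
\item Inequality \eqref{eq:tv} holds, and for each $s > 0$ the number variance $V_\beta(s)$ is strictly decreasing in $\beta$.
\end{enumerate}
\end{thm}

\subsection{Future Directions}

We have not proved that the whole vector of gaps decreases in the convex order. Corollary~\ref{cor:spacings} reaches only multimodular functions, and the largest gap, for example, is convex but in general not multimodular. A proof for all convex functions would give a martingale coupling of the gaps at different temperatures.

Our results are also confined to a constant weight. A linear statistic and its negative are both submodular, so the conclusion of Theorem~\ref{thm:main} forces the one point function to be independent of $\beta$. A version for other weights would need a different formulation. Finally, we do not know whether the circular ensemble is always more rigid, in the sense of this paper, than the $\Sine_\beta$ process with the same $\beta$.

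\section{Proofs}\label{sec:proofs}

\subsection{The Proof of Theorem~\ref{thm:radii}}

For $|a| < 1$ let $T_a(\zeta) = (\zeta - a)/(1 - \overline a \zeta)$. Blaschke products are understood to include a unimodular constant factor. We first isolate the dependence of the zeros on one coefficient, using a standard form of the Schur algorithm \cite{Simon}.

\begin{lemma}\label{lemma:split}
Let $0 \leq k \leq M-2$. The zeros of $\Phi_M$ are the solutions $z \in \T$ of
\begin{equation}\label{eq:split}
C_k(z) \, T_{\overline\alpha_k}\big(B_k(z)\big) = 1 .
\end{equation}
Here $B_k$ is a Blaschke product of degree $k+1$ depending only on $\alpha_0, \ldots, \alpha_{k-1}$, and $C_k$ is a Blaschke product of degree $M-k-1$ depending only on $\alpha_{k+1}, \ldots, \alpha_{M-1}$. Multiplying all of $\alpha_{k+1}, \ldots, \alpha_{M-1}$ by $\lambda \in \T$ multiplies $C_k$ by $\lambda$.
\end{lemma}

\begin{proof}
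Put $B_k = z\Phi_k/\Phi_k^*$. By \eqref{eq:szego}, $B_0 = z$ and $B_{k+1} = z T_{\overline\alpha_k}(B_k)$, and the zeros of $\Phi_M$ are the solutions of $\alpha_{M-1} B_{M-1} = 1$. Define
\[
C_{M-2} = \alpha_{M-1} z \qquad \text{and} \qquad C_{k-1} = z T_{-\alpha_k}(C_k).
\]
Then \eqref{eq:split} describes the zeros when $k = M-2$. For $B, C \in \T$, each of the equations $C\, T_{\overline\alpha}(B) = 1$ and $B\, T_{-\alpha}(C) = 1$ is equivalent to $BC + \alpha B - \overline\alpha C = 1$. Hence \eqref{eq:split} for $k$ is equivalent to \eqref{eq:split} for $k-1$. The last assertion follows from $T_{-\lambda\alpha}(\lambda C) = \lambda T_{-\alpha}(C)$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lemma:sub}
Let $B$ and $C$ be non-constant Blaschke products whose degrees sum to $M$. For $|a| < 1$ and $\tau \in \R$, let $\x(a,\tau)$ be the configuration of the $M$ solutions of $C(z) T_a(B(z)) = e^{i\tau}$. If $F$ is a $C^2$ submodular statistic, then
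\[
\Psi_{B,C}(a) = \frac{1}{2\pi} \int_0^{2\pi} F\big(\x(a,\tau)\big) \, d\tau
\]
is subharmonic on the unit disk.
\end{lemma}

\begin{proof}
Write $B(e^{2\pi i x/M}) = e^{iu(x)}$ and $C(e^{2\pi i x/M}) = e^{iv(x)}$ with $u$ and $v$ smooth and real. A continuous argument of $C\, T_a(B)$ is
\[
\Theta(x,a) = u(x) + v(x) - i \log\big(1 - a e^{-iu(x)}\big) + i \log\big(1 - \overline a e^{iu(x)}\big).
\]
Since $C\, T_a(B)$ is a Blaschke product of degree $M$, we have $\partial_x \Theta > 0$ and $\Theta(x+M,a) = \Theta(x,a) + 2\pi M$. We may therefore label the solutions by
\begin{equation}\label{eq:implicit}
\Theta\big(x_j(a,\tau), a\big) = 2\pi j + \tau, \qquad j \in \Z .
\end{equation}
This defines a smooth map into $\X$ with $\x(a, \tau + 2\pi) = S\x(a,\tau)$. Because $F \circ S = F$, the function $F(\x(a,\tau))$ is $2\pi$-periodic in $\tau$.

It suffices to show that $\partial_a \partial_{\overline a} \Psi_{B,C}(0) \geq 0$ for all $B$ and $C$. To see this, fix $a_0$ in the disk. The map $T_b \circ T_{a_0}$ is a unimodular constant times $T_a$, where $a = T_{a_0}^{-1}(b)$. The constant is absorbed by the average over $\tau$, so
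\[
\Psi_{B,C}\big(T_{a_0}^{-1}(b)\big) = \Psi_{T_{a_0} \circ B,\, C}(b).
\]
A conformal change of variable preserves the sign of the Laplacian, and $b = 0$ corresponds to $a = a_0$.

At $a = 0$ we have
\[
\Theta_a = i e^{-iu}, \qquad \Theta_{\overline a} = -i e^{iu}, \qquad \Theta_{a \overline a} = 0, \qquad \Theta_{xa} = u' e^{-iu}, \qquad \Theta_{x \overline a} = u' e^{iu}.
\]
Put $u_j = u(x_j)$ and $w_j = 1/\Theta_x(x_j, 0) > 0$. Differentiating \eqref{eq:implicit} once gives, at $a = 0$,
\begin{equation}\label{eq:first}
\partial_a x_j = -i w_j e^{-iu_j}, \qquad \partial_{\overline a} x_j = i w_j e^{iu_j}, \qquad \partial_\tau x_j = w_j .
\end{equation}
Differentiating twice gives
\begin{align*}
\Theta_x \, \partial_a \partial_{\overline a} x_j + \Theta_{xx} \, w_j^2 + \Theta_{xa} \, \partial_{\overline a} x_j + \Theta_{x \overline a} \, \partial_a x_j &= 0, \\
\Theta_x \, \partial_\tau^2 x_j + \Theta_{xx} \, w_j^2 &= 0 .
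\end{align*}
The last two terms of the first line are $i u'(x_j) w_j$ and $-i u'(x_j) w_j$, and they cancel. Thus each point satisfies the wave equation
\begin{equation}\label{eq:wave}
(\partial_a \partial_{\overline a} - \partial_\tau^2) \, x_j = 0 \qquad \text{at } a = 0 .
\end{equation}
Now apply the same operator to $F(\x(a,\tau))$. By \eqref{eq:wave} the first derivatives of $F$ drop out, and by \eqref{eq:first} what remains at $a = 0$ is
\begin{equation}\label{eq:key}
(\partial_a \partial_{\overline a} - \partial_\tau^2) \, F(\x(a,\tau)) = \sum_{j,k=1}^M w_j w_k \big( \cos(u_j - u_k) - 1 \big) \, \partial_j \partial_k F .
\end{equation}
The terms with $j = k$ vanish. The others are non-negative by Lemma~\ref{lemma:basic}(2). Finally, average \eqref{eq:key} over $\tau$. By periodicity the term $\partial_\tau^2$ contributes nothing, and so $\partial_a \partial_{\overline a} \Psi_{B,C}(0) \geq 0$.
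\end{proof}

We also need to remove the smoothness assumption.

\begin{lemma}\label{lemma:smooth}
Let $F$ be an integrable submodular statistic. There are bounded, smooth, submodular statistics $F_\epsilon$, $0 < \epsilon < 1$, such that $\E_\beta F_\epsilon \to \E_\beta F$ as $\epsilon \to 0$ for every $\beta \in [0,\infty)$. If $F$ is bounded and continuous, the means also converge under every $\mathbb Q_{\mathbf r}$.
\end{lemma}

\begin{proof}
Let $\mathbf c = (1, 2, \ldots, M)$ and $\one = (1, \ldots, 1)$. Let $\rho$ be a smooth probability density on $\R^M$ which is invariant under permutations and supported in $[-\frac14, \frac14]^M$. Set
\[
F_\epsilon(\x) = \frac1M \int_0^M \int_{\R^M} F\big( (1-\epsilon)\x + \epsilon(\mathbf c + \y) + \tau \one \big) \rho(\y) \, d\y \, d\tau .
\]
The argument of $F$ has all gaps at least $\epsilon/2$, so it lies in $\X$. Extended by zero, $F$ is locally integrable on $\R^M$. Hence $F_\epsilon$ is smooth, and is bounded on $\D$.

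For fixed $\y$ and $\tau$, the argument is obtained by applying an increasing function to each coordinate of $\x$. This commutes with $\vee$ and $\wedge$, so $F_\epsilon$ is submodular.

The map $S$ is affine, its linear part is a cyclic permutation, and $S\mathbf c = \mathbf c + \one$. So replacing $\x$ by $S\x$ amounts to applying $S$ to the argument, permuting $\y$, and shifting $\tau$ by $\epsilon$. The integrand is $M$-periodic in $\tau$, because $\x + M\one = S^M \x$. Hence $F_\epsilon$ is a statistic.

As $\epsilon \to 0$, $F_\epsilon$ tends to $\frac1M \int_0^M F(\x + \tau\one) \, d\tau$ in $L^1(\D)$, by continuity of translations and dilations in $L^1$. If $F$ is bounded and continuous, the convergence is also bounded and pointwise. The limit has the same mean as $F$ under $\PP_\beta$ and $\mathbb Q_{\mathbf r}$ by rotation invariance. Since $\PP_\beta$ has a bounded density, the lemma follows.
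\end{proof}

To prove Theorem~\ref{thm:radii} we may now suppose that $F$ is smooth. Fix $k$, and multiply $\alpha_{k+1}, \ldots, \alpha_{M-1}$ by $e^{-i\tau}$, where $\tau$ is uniform on $[0,2\pi)$ and independent of the coefficients. This does not change their joint law. By Lemma~\ref{lemma:split}, the mean of $F$ under $\mathbb Q_{\mathbf r}$ is therefore
\[
\E \left[ \frac{1}{2\pi} \int_0^{2\pi} \Psi_{B_k, C_k}(r_k e^{i\sigma}) \, d\sigma \right],
\]
and the law of $(B_k, C_k)$ does not depend on $r_k$. The circular means of a subharmonic function are non-decreasing in the radius, so Lemma~\ref{lemma:sub} gives the theorem.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $U_0, \ldots, U_{M-2}$ be independent and uniform on $(0,1)$, and for $\beta > 0$ put
\[
r_k(\beta) = \Big( 1 - U_k^{2/(\beta(M-k-1))} \Big)^{1/2}.
\]
By Theorem~\ref{thm:KN}, the circular $\beta$-ensemble is the mixture of the laws $\mathbb Q_{\mathbf r(\beta)}$. Each $r_k(\beta)$ decreases in $\beta$. Theorem~\ref{thm:radii} therefore gives $\E_{\beta'} F_\epsilon \leq \E_\beta F_\epsilon$ for $0 < \beta < \beta'$, and Lemma~\ref{lemma:smooth} gives the same inequality for $F$.

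The function $\beta \mapsto \int_\D F e^{-\beta H} / \int_\D e^{-\beta H}$ is continuous on $[0,\infty)$, which covers $\beta = 0$. Both integrals are holomorphic for $\operatorname{Re} \beta > 0$, so it is real analytic on $(0,\infty)$. If it takes the same value twice, then by monotonicity it is constant on an interval, and hence everywhere.

\subsection{Proof of Theorem~\ref{thm:counts}}

Given $G$ and consecutive arcs, let
\[
F(\x) = G(N_{I_1}, \ldots, N_{I_n}) = \widehat G\big(h_\x(\theta_0), \ldots, h_\x(\theta_n)\big).
\]
This is a bounded statistic. Since $h_{\x \vee \y} = h_\x \wedge h_\y$ and $h_{\x \wedge \y} = h_\x \vee h_\y$, it is submodular when $G$ is multimodular. So (1) implies (2) by Theorem~\ref{thm:main}.

Suppose now that $G$ is not multimodular. By Lemma~\ref{lemma:basic}(3) there are $p < q$ and $\m$, with $\m$, $\m + \e_p$, $\m + \e_q \in \K$, such that
\[
d := \Delta_p \Delta_q \widehat G(\m) > 0 .
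\]
Note that $m_p < m_{p+1} \leq m_q$, and that $m_q < m_{q+1}$ if $q < n$. We choose the arcs so that exactly two of their endpoints are a whole number of spacings apart. Let $\delta = 1/(8n+8)$ and
\[
\theta_p = m_p + 1, \qquad \theta_q = m_q + 1, \qquad \theta_\ell = m_\ell + \tfrac12 + \ell\delta \quad (\ell \neq p, q).
\]
Then $\theta_0 < \cdots < \theta_n$, and we take any $M > m_n - m_0 + 2$.

As noted in Section~\ref{subsec:cbe}, we may compute $\E_\beta F$ using $x_j = j - \tau + \xi_j$ with $\tau$ uniform on $[-\frac14, \frac34)$. Let $\Omega$ be the event that $\max_j |\xi_j| < \delta/2$. On $\Omega$, for $\tau$ in this interval,
\[
h_\x(\theta_\ell) = m_\ell + 1_{\{\tau \geq \tau_\ell\}}, \qquad \text{where} \qquad \tau_\ell = m_\ell + 1 - \theta_\ell + \xi_{m_\ell + 1}.
\]
The times $\tau_p = \xi_{m_p+1}$ and $\tau_q = \xi_{m_q+1}$ come first. The remaining $\tau_\ell$ follow in an order which does not depend on $\xi$.

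If $\tau_p \leq \tau_q$, the vector of heights passes through $\m$, $\m + \e_p$, $\m + \e_p + \e_q$, and $\int F \, d\tau$ is an affine function $A(\xi)$. If $\tau_p > \tau_q$, it passes through $\m + \e_q$ instead of $\m + \e_p$, and the integral is $A(\xi) - d\,(\tau_p - \tau_q)$. Since $\E_\beta \xi = 0$ and all quantities are bounded,
\begin{equation}\label{eq:lowtemp}
\E_\beta F = A(0) - d \, \E_\beta \big( \xi_{m_p+1} - \xi_{m_q+1} \big)_+ + O\big(\PP_\beta(\Omega^c)\big).
\end{equation}

The error term is $O(e^{-c\beta})$ for some $c > 0$. The expectation on the right tends to zero, but more slowly than any exponential. Indeed $0 < m_q - m_p < M$, so for each $\eta > 0$ there is a non-empty open set of $\xi$ on which $\xi_{m_p+1} - \xi_{m_q+1}$ is bounded below by a positive constant and $H < \min H + \eta$. This set has probability at least a constant times $e^{-\eta\beta}$.

By \eqref{eq:lowtemp}, $\E_\beta F$ tends to $A(0)$ and is strictly less than $A(0)$ for large $\beta$. So it is not non-increasing, and (2) fails.

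\subsection{Proofs of the Corollaries}

For Corollary~\ref{cor:arc}, apply Theorem~\ref{thm:counts} with $n = 1$ and $G$ convex. The mean of $N_I$ is $s$ for every $\beta$, and the gap probability is the mean of the convex function $(1 - N_I)_+$. For strictness we compare $\beta = 0$ with $\beta = \infty$. At $\beta = 0$, $N_I$ is binomial and takes at least three values. At $\beta = \infty$ it takes only the values $\lfloor s \rfloor$ and $\lceil s \rceil$, so its variance is strictly smaller. The two gap probabilities are $(1 - s/M)^M > (1-s)_+$. Neither function of $\beta$ is constant, and Theorem~\ref{thm:main} applies.

For Corollary~\ref{cor:spacings}, the map $\x \mapsto (x_j, \ldots, x_{j+n})$ commutes with $\vee$ and $\wedge$. Hence
\[
F(\x) = \frac1M \sum_{j=1}^M G(x_{j+1} - x_j, \ldots, x_{j+n} - x_{j+n-1})
\]
is a bounded submodular statistic, and its $M$ terms have the same mean. The remaining assertions follow by taking for $G$ a convex function of the sum of $k$ gaps, and summing over $k$.

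For Corollary~\ref{cor:global}, let $P(\x) = \max_j (x_j - j)$ and $Q(\x) = \min_j (x_j - j)$. Then
\begin{equation}\label{eq:PQ}
\begin{aligned}
P(\x \vee \y) &= P(\x) \vee P(\y), \qquad & P(\x \wedge \y) &\leq P(\x) \wedge P(\y), \\
Q(\x \vee \y) &\geq Q(\x) \vee Q(\y), \qquad & Q(\x \wedge \y) &= Q(\x) \wedge Q(\y).
\end{aligned}
\end{equation}
The function $h_\x(\theta) - \theta$ has supremum $-Q$ and infimum $-P-1$, so $D = 1 + P - Q$. By \eqref{eq:PQ} and Lemma~\ref{lemma:basic}(1), applied to the pairs $(P,Q)$, any non-decreasing convex function of $P - Q$ is submodular. This covers the first statistic.

For the second, $\sum_j |x_j - j - \tau|^\kappa$ is submodular in $(\x,\tau)$ by Lemma~\ref{lemma:basic}(1). If $\tau$ and $\tau'$ are optimal for $\x$ and $\y$, using $\tau \vee \tau'$ for $\x \vee \y$ and $\tau \wedge \tau'$ for $\x \wedge \y$ shows that the minimum is submodular.

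For the third, $\im \log(1 - e^{i\phi}) = (\phi - \pi)/2$ when $0 < \phi < 2\pi$. So the sum equals $\pi(h_\x(\theta) - \theta + t + \frac12)$, with $t$ as in \eqref{eq:txi}, and its supremum is $\pi(t - Q + \frac12)$. Here $t$ is an affine function of $\x$, and $-Q$ is submodular by \eqref{eq:PQ}.

Each of the three statistics is a bounded continuous function of $\xi$ whose only minimum is at $\xi = 0$. Its mean is therefore not constant in $\beta$, and Theorem~\ref{thm:main} gives strict monotonicity.

\subsection{Proofs of Theorem~\ref{thm:tv} and Proposition~\ref{prop:energy}}

Let $G$ be the indicator function of $A \subset \N^n$, so that $|\Delta_p \Delta_q \widehat G| \leq 2$. Define $G_0$ by
\[
\widehat G_0(\m) = \sum_{0 \leq p < q \leq n} (m_q - m_p)^2 .
\]
Then $\Delta_p \Delta_q \widehat G_0 = -2$ for $p < q$. By Lemma~\ref{lemma:basic}(3), both $G_0 + G$ and $G_0 - G$ are multimodular, and Theorem~\ref{thm:counts} gives
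\[
|\E_\beta G - \E_{\beta'} G| \leq \E_\beta G_0 - \E_{\beta'} G_0 .
\]
The means of the occupation numbers do not depend on $\beta$, so the right side is the sum in \eqref{eq:tv}. The case $\beta' = \infty$ follows by taking a limit.

For the proposition, $H$ is an integrable statistic with $\partial_j \partial_k H = -(2\pi/M)^2 |z_j - z_k|^{-2}$ for $j \neq k$. By Lemma~\ref{lemma:basic}(2), both $KH + F$ and $KH - F$ are submodular, and we apply Theorem~\ref{thm:main} to each.

\subsection{Proof of Theorem~\ref{thm:sine}}

Comparison with $\beta = 0$ in Corollaries~\ref{cor:arc} and \ref{cor:spacings} gives
\begin{equation}\label{eq:UI}
\E_\beta \, e^{cN_I} \leq \exp\big(|I|(e^c - 1)\big) \qquad \text{and} \qquad \E_\beta (x_1 - x_0)^k \leq k!
\end{equation}
for all $M \geq |I|$, $c > 0$ and $k \in \N$. A stationary process almost surely has no point at the endpoints of given intervals. Hence the vector of occupation numbers converges in law as $M \to \infty$. By \eqref{eq:UI}, functions of it with exponential growth are uniformly integrable. Part (1) and inequality \eqref{eq:tv} now follow from Theorems~\ref{thm:counts} and \ref{thm:tv}.

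For (2), let $g$ be bounded and continuous. Since $t$ is uniform and $\xi$ is cyclically invariant,
\[
\E_\beta \, g(x_1 - x_0, \ldots, x_n - x_{n-1}) = \E_\beta \sum_{j \,:\, x_j \in (0,1]} g(x_{j+1} - x_j, \ldots, x_{j+n} - x_{j+n-1}).
\]
For $\Sine_\beta$, the right side is the definition of the Palm mean. The sum is a vaguely continuous function of the configuration at any configuration which avoids $0$ and $1$ and is unbounded above, and $\Sine_\beta$ is almost surely of this kind. The sum is also bounded by a multiple of $N_{(0,1]}$. By \eqref{eq:UI}, the joint law of $n$ consecutive gaps therefore converges to its Palm law under $\Sine_\beta$, and functions of polynomial growth are uniformly integrable. Part (2) follows from Corollary~\ref{cor:spacings}.

Finally, suppose $V_\beta(s) = V_{\beta'}(s)$ for some $s > 0$. By \eqref{eq:tv} with $n = 1$, the variable $N_{(0,s]}$ has the same law under $\Sine_\beta$ and $\Sine_{\beta'}$. Holcomb and Valk\'o \cite{HV} proved that, for a fixed interval, the probability that $\Sine_\beta$ has at least $k$ points in it is $\exp(-\frac{\beta}{2} k^2 \log k + O(k^2))$ as $k \to \infty$. Hence $\beta = \beta'$, which completes the proof.

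\appendix
\section*{Appendix}

We record two families of explicit formulas. The first shows the limits of the theorems, and the second supplies bounds to use with them.

\subsubsection*{Case I: $M = 2$}

Here $R_2(s) = f_1(s)$ is proportional to $\sin^\beta(\pi s/2)$ on $(0,2)$. For an arc $I$ of length $s \leq 1$, put $b = \int_0^s (s-y) f_1(y) \, dy$. Then $N_I$ takes the values $0, 1, 2$ with probabilities
\[
1 - s + b, \qquad s - 2b, \qquad b,
\]
and $V_\beta(s) = s - s^2 + 2b$. Both sides of \eqref{eq:tv} equal twice the change in $b$, so the constant in Theorem~\ref{thm:tv} cannot be improved.

On the other hand, the linear statistic $z_1^2 + z_2^2$ has mean zero and
\[
\E_\beta |z_1^2 + z_2^2|^2 = 2 + \frac{2\beta(\beta - 2)}{(\beta+2)(\beta+4)} .
\]
This equals $2$ at $\beta = 0$ and at $\beta = 2$, is smaller in between, and tends to $4$. So convex functions of the counting measure are not monotone in general.

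\subsubsection*{Case II: $\beta = 0, 2, \infty$}

For every $M$ and $0 < s < M$, writing $\{s\}$ for the fractional part of $s$,
\[
V_0(s) = s\Big(1 - \frac sM\Big), \qquad V_2(s) = \frac{2}{\pi^2} \sum_{k=1}^\infty \frac{\min(k,M)}{k^2} \sin^2 \frac{\pi k s}{M}, \qquad V_\infty(s) = \{s\}(1 - \{s\}).
\]
The middle formula follows from $\E_2 |z_1^k + \cdots + z_M^k|^2 = \min(k,M)$. By Corollary~\ref{cor:arc}, $V_2 < V_\beta < V_0$ when $0 < \beta < 2$, and $V_\infty < V_\beta < V_2$ when $2 < \beta < \infty$.

\end{document}
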